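# The Degree Bound for Sparse Neighborhood Graphs Revisited: A One-Grid Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sparse Neighborhood Graph (SNG) underlies several widely used indexes for approximate nearest neighbor search. The main theorem of Ma et al. states that, on $n$ random points in fixed dimension, its maximum out-degree is $O(n^{2/3+\epsilon})$ with probability 1. Their argument uses martingales and the differential equation method. The simplest known alternative combines the multiscale covering argument of Indyk and Xu with an estimate of the aspect ratio. We give a proof that needs only one uniform grid. Divide the domain into about $\sqrt n$ equal cells, so that each receives $O(\sqrt n)$ points. Outside a bounded number of nearby cells, a vertex has at most one out-neighbor per cell. Its degree is therefore $O(\sqrt n)$. The proof covers every pruning parameter and every bounded density of bounded support. It also applies to adversarially perturbed samples, for which the aspect ratio is uncontrolled and the order $\sqrt n$ is optimal.

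## 1 Introduction

Nearest neighbor search asks for the points of a dataset $P\subset\mathbb R^d$ closest to a query. At large scale it is usually solved approximately, often by walking greedily through a directed graph on $P$. The out-degrees of this graph determine the size of the index and the cost of each step.

The Sparse Neighborhood Graph of Arya and Mount [1] keeps degrees small by letting each selected neighbor eliminate other candidates. Versions of this rule appear in NSG [4], HNSW [8] and DiskANN [9]. Ma et al. [7, Theorem 1] state that on random data the maximum out-degree is almost surely $O(n^{2/3+\epsilon})$ for every $\epsilon>0$. They analyze pruning as a stochastic process with a fast phase and a slow phase.

A shorter route is already available. Indyk and Xu [5, Lemma 3.3] bound the degree by $O(\log\Delta)$ in fixed dimension, where the aspect ratio $\Delta$ is the largest interpoint distance divided by the smallest. For random data $\Delta$ is polynomial in $n$, which gives $O(\log n)$, as noted in [3, Section 2]. This is the simplest earlier proof we know. It surrounds each vertex with rings at all distance scales and covers every ring separately.

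We keep one observation of Indyk and Xu: a set that is small relative to its distance from a vertex contains at most one out-neighbor of that vertex. We show that it suffices to apply this observation at a single scale, on a partition shared by all vertices.

Our contributions are the following.

- We prove the theorem of [7], with the stronger bound $O(\sqrt n)$, by counting points in one grid. The proof uses no rings, covering lemma, doubling dimension or aspect ratio. We aim for simplicity and do not improve the $O(\log n)$ bound above.
- We show that the same proof survives small adversarial perturbations of the data. In that setting $\sqrt n$ is the correct order whenever the pruning parameter exceeds 1.

Section 2 fixes the problem, and Section 3 defines the grid. Section 4 contains the entire proof. Section 5 examines the hypotheses and perturbed data. Section 6 compares the proof with earlier work, and Section 7 concludes.

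## 2 Sparse Neighborhood Graphs and the Degree Problem

### 2.1 Sparse Neighborhood Graph Construction

Fix a pruning parameter $\alpha>0$, and let $\|\cdot\|$ be the Euclidean norm. To find the out-neighbors of a point $p$, start from the candidate set $S=P\setminus\{p\}$ and repeat these steps until $S$ is empty.

1. Remove from $S$ a point $q$ nearest to $p$, breaking ties arbitrarily, and make it an out-neighbor of $p$.
2. Remove from $S$ every $q'$ that is *pruned* by $q$, meaning that

$$\|p-q'\|\ge\alpha\,\|q-q'\|. \tag{1}$$

Write $\deg(p)$ for the number of out-neighbors. This is defined for every $p\in\mathbb R^d$, and the SNG is obtained by running the procedure for every $p\in P$. Truncating the procedure can only lower the degree.

### 2.2 Problem Formulation

**Definition 1 (Random Dataset).** A *random dataset with density bound $M$* consists of $n$ independent points of $[0,1]^d$, each having a density bounded above by $M$. Necessarily $M\ge1$.

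Rule (1) is invariant under translation and scaling, so any fixed bounded domain can be placed in the unit cube, at the cost of changing $M$. As in [7], the parameters $d,\alpha,M$ stay fixed while $n\to\infty$. We assume nothing about how datasets of different sizes are related.

The statement in [7] leaves the distribution implicit. Its proof treats uniform points in a ball with $\alpha=1$, then general $\alpha>0$, and then replaces the uniform density by one bounded above and below. Definition 1 includes all three cases and needs no lower bound on the density. Section 5.1 shows that the claim is false for arbitrary datasets, and also false if the domain may be unbounded.

## 3 Grid Framework Setup

**Cells and Load.** For an integer $m\ge1$, divide $[0,1]^d$ into $m^d$ closed cubes of side $1/m$, called *cells*. Each cell has diameter $\sqrt d/m$. The *load* $L$ is the largest number of data points in any one cell.

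**Near and Far Cells.** A cell is *far* from $p$ if its distance from $p$ is at least $\alpha\sqrt d/m$, and *near* otherwise. We put
$$K=(2\alpha\sqrt d+2)^d .$$

## 4 Degree Bounds of SNG

**Outline.** Lemma 1 bounds every degree in terms of the number of cells and the load. Theorem 1 chooses the grid so that both are $O(\sqrt n)$.

### 4.1 Pruning Within a Cell

**Lemma 1 (Degree and Load).** *For every finite dataset in $[0,1]^d$, every $m\ge1$ and every $p\in\mathbb R^d$,*
$$\deg(p)\le m^d+KL .$$

*Proof.* If $q$ and $q'$ lie in the same far cell, then
$$\|p-q'\|\ge\alpha\sqrt d/m\ge\alpha\|q-q'\|.$$
So the first point selected from a far cell prunes all remaining candidates in that cell. The far cells thus supply at most $m^d$ out-neighbors.

Every near cell lies inside the axis-parallel cube of side $(2\alpha\sqrt d+2)/m$ centered at $p$. By volume there are at most $K$ near cells, and they contain at most $KL$ data points. ∎

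### 4.2 Main Degree Bound

**Theorem 1.** *Fix $d\ge1$ and $\alpha>0$, and consider random datasets with density bound $M$. With probability 1, for all sufficiently large $n$,*
$$\max_{p\in\mathbb R^d}\deg(p)\le(2^dM+2K)\sqrt n .$$
*In particular, the maximum out-degree of the SNG is almost surely $O(n^{2/3+\epsilon})$ for every $\epsilon>0$.*

*Proof.* Take $m=\lceil(M\sqrt n)^{1/d}\rceil$, so that $M\sqrt n\le m^d\le2^dM\sqrt n$. Each point falls in a given cell with probability at most $M/m^d\le1/\sqrt n$. By independence, the number $X$ of points in that cell satisfies
$$\mathbb E\,2^X\le(1+1/\sqrt n)^n\le e^{\sqrt n}.$$
Markov's inequality and a union bound over the cells give
$$\Pr(L\ge2\sqrt n)\le2^dM\sqrt n\,(e/4)^{\sqrt n}.$$
These probabilities have a finite sum over $n$. By the Borel–Cantelli lemma, almost surely $L<2\sqrt n$ for all large $n$. Now apply Lemma 1. ∎

The bound holds for all $p$ simultaneously. It therefore covers both the sample points and the fixed center point considered in [7].

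## 5 Hypotheses and Sharpness

Nothing in this section is needed for Theorem 1.

### 5.1 The Role of the Hypotheses

Fix $\alpha>1$.

**Example 1 (Arbitrary Datasets).** Choose $0<\theta<1-1/\alpha$ and a vector $v\ne0$. Consider the $k$ points $p$ and $q_j=p+\theta^jv$, where $1\le j<k$. They are examined in decreasing order of $j$, and for $j>i$,
$$\alpha\|q_j-q_i\|\ge\alpha(1-\theta)\theta^i\|v\|>\|p-q_i\|.$$
Nothing is pruned, so $\deg(p)=k-1$. Hence no sublinear bound holds for all datasets.

**Example 2 (Unbounded Domains).** Choose $\Lambda>0$ so that $1-(1+\sqrt d)/\Lambda>1/\alpha$. In particular $\Lambda>1+\sqrt d$. For $j\ge1$, let $Q_j$ be the axis-parallel cube of volume $cj^{-5/4}$ centered at $(\Lambda^j,0,\dots,0)$, where $c<1$ makes the volumes sum to 1. These cubes are disjoint and have diameter at most $\sqrt d$. Sample $n$ independent uniform points from their union.

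For $p\in Q_1$, $q'\in Q_j$ and $q\in Q_i$ with $j\ge2$ and $i\ne j$,
$$\alpha\|q-q'\|\ge\alpha(\Lambda^j-\Lambda^{j-1}-\sqrt d)>\Lambda^j\ge\|p-q'\|.$$
So a point of $Q_j$ can be pruned only from within $Q_j$. Every occupied $Q_j$ with $j\ge2$ therefore contains an out-neighbor of $p$.

The probability that some $Q_j$ with $j\le n^{3/4}$ is empty is at most $n^{3/4}\exp(-cn^{1/16})$, which is summable. Almost surely, then, the maximum out-degree is at least $\lfloor n^{3/4}\rfloor-1$ for all large $n$. The bound $O(n^{2/3+\epsilon})$ fails for $\epsilon<1/12$, although the density is constant on its support.

### 5.2 Perturbed Data

Moving two points close together can make the aspect ratio arbitrarily large, while the load hardly changes. The grid proof therefore reaches data for which the bound $O(\log\Delta)$ gives no information.

**Theorem 2.** *In the setting of Theorem 1, let $m=\lceil(M\sqrt n)^{1/d}\rceil$. After seeing the dataset, an adversary may change every coordinate of every point by at most $1/m$, staying within $[0,1]^d$.*

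1. *With probability 1, the resulting SNG has maximum out-degree $O(\sqrt n)$, uniformly over the adversary's choices.*
2. *If $\alpha>1$, the adversary can always force maximum out-degree at least $\sqrt n/(2^dM)-1$.*

*Proof.* Part (1). A point that ends in a given cell started in that cell or in one touching it. The new load is thus at most $3^dL$, where $L$ is the original load. Almost surely $L<2\sqrt n$ for all large $n$, and Lemma 1 applies.

Part (2). Some cell contains $k\ge n/m^d\ge\sqrt n/(2^dM)$ points, and the adversary may move them anywhere within it. Pick an unoccupied interior location $p$ of this cell, and arrange the $k$ points as in Example 1. Take $v$ so short that all $q_j$ lie in the cell and are closer to $p$ than any unmoved point. They are then examined first, and all $k-1$ are selected. ∎

## 6 Related Work

**Deterministic Degree Bounds.** For $\alpha\le1$, if $q$ is selected before $q'$, then $\|p-q\|\le\|p-q'\|<\|q-q'\|$. Any two out-edges thus make an angle greater than $60^\circ$, and the degree is bounded in terms of $d$ on every dataset. This classical argument [1, 4] does not extend to $\alpha>1$, by Example 1.

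The closest work is that of Indyk and Xu [5]. Deriving the theorem of [7] by their method takes five steps:

1. Bound the doubling dimension of subsets of $\mathbb R^d$.
2. Iterate the doubling property to obtain a covering lemma.
3. Divide the space around each vertex into $O(\log\Delta)$ dyadic rings.
4. Cover each ring by balls of radius proportional to its own, each containing at most one out-neighbor.
5. Bound $\Delta$ by a closest-pair estimate and Borel–Cantelli.

Our proof omits the first three steps and performs the fourth once, on a fixed grid. The fifth is replaced by a load estimate of similar length. Lemma 1 can afford to count *every* point near $p$, so the small distance scales never have to be resolved. Resolving them gives the sharper bound $O(\log n)$ on unperturbed samples, but the theorem of [7] does not require it.

Li, Yan and Lu [6, Lemma 4] also count all points close to a vertex, for a modified pruning rule. They do so within the ring argument, using the minimum interpoint distance.

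**Probabilistic Analyses.** Ma et al. [7] compute spherical-cap volumes and then use Chernoff bounds and Wormald's differential equation method. Their argument relies on a positive constant lower bound for the probability that a candidate is pruned in one iteration. For $\alpha>1$ this lower bound fails. Indeed, (1) and the triangle inequality give
$$\|p-q'\|\le\frac{\alpha}{\alpha-1}\|p-q\|,$$
so the region pruned by the nearest neighbor shrinks to a point as $n$ grows. Theorem 1 establishes their conclusion without such a bound.

Bucketing random points in a uniform grid is a classical technique; see Bentley, Weide and Yao [2]. Our load estimate is the usual Chernoff calculation. The contribution here is to reduce the SNG degree bound to that calculation through Lemma 1.

## 7 Conclusions

Every out-degree of an SNG is at most the number of cells in a uniform grid plus a constant times the load. With about $\sqrt n$ cells, this proves the degree theorem of Ma et al. for every $\alpha>0$ and every bounded density of bounded support. The same inequality gives the optimal order for adversarially perturbed samples when $\alpha>1$. The separate claim in [7] about search path length is outside the scope of this paper.
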